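# The Exact Exchange Rate Between Flatness and KL Divergence in PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes bounds of Haddouche, Viallard, Şimşekli and Guedj add two penalties: a KL divergence $K$, and an averaged squared gradient that measures flatness. We determine how much of the first can be removed when the second is at most $e^{-\varphi}$. Consider Gaussian posteriors with the covariance of the prior, in the overparameterised regime. For population gradients, the optimal complexity term is $(\sqrt K-\sqrt\varphi)^2$ up to $\varphi=K/4$, and $(K/2-\varphi)_+$ beyond. For training gradients it is $K(1-\frac{\varphi}{2K})_+^2$. With $m$ examples and dimension at least $K^2$, our upper and lower bounds agree up to $O(\sqrt K\log m)$. The upper bounds go below the PAC-Bayes-kl inequality. The lower bounds show that no general bound saves a constant fraction of $K$ unless gradients are exponentially small in $K$. With a free covariance, gradients must be doubly exponentially small, and for general Poincaré posteriors even zero gradients do not help.

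## 1. Introduction

A learning algorithm sees the empirical risk $\hat R_{S_m}(h)=\frac1m\sum_{i=1}^m\ell(h,z_i)$ of a predictor $h\in\mathbb R^d$ on independent draws from an unknown distribution $\mathcal D$. It is judged on the population risk $R_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$. Since Hochreiter and Schmidhuber (1997), flat minima have been expected to keep the two risks close. PAC-Bayes theory suits this idea because it evaluates a distribution $Q$ of perturbed predictors (Dziugaite and Roy, 2017; Foret et al., 2021).

Haddouche et al. (2025) expressed the link through gradient norms. For a loss in $[0,1]$, a prior $P$ and posteriors with Poincaré constant $c_P(Q)$, their Theorem 6 gives, with probability at least $1-\delta$,

$$R_{\mathcal D}(Q)\le 2\hat R_{S_m}(Q)+2\,\frac{\mathrm{KL}(Q,P)+\log(1/\delta)}{m}+c_P(Q)\,\mathbb E_{z\sim \mathcal D}\mathbb E_{h\sim Q}\|\nabla_h\ell(h,z)\|^2. \tag{1}$$

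Flatness shrinks the last term and leaves the KL term intact. This cannot always be optimal: if the gradient term of a Gaussian posterior is zero, the loss does not depend on $h$ and no KL term is needed. On the other hand, flat minima can overfit (Wen et al., 2023; Schliserman et al., 2025). We ask where the boundary lies. *If $\mathrm{KL}(Q,P)\le K$ and the gradient term is at most $e^{-\varphi}$, what is the smallest quantity that can replace $K$?*

For Gaussian posteriors with the covariance of the prior, the setting of their Corollary 9, the answer depends on whether gradients are measured on the population or on the sample:

$$\Psi_{\rm pop}(K,\varphi)=\begin{cases}(\sqrt K-\sqrt\varphi)^2,&\varphi\le K/4,\\ (K/2-\varphi)_+,&\varphi> K/4,\end{cases}\qquad\quad \Psi_{\rm emp}(K,\varphi)=K\Big(1-\frac{\varphi}{2K}\Big)_+^2 .$$

Our contributions are as follows.

- We construct smooth learning problems in which flat posteriors overfit by $\Psi_{\rm pop}$ and $\Psi_{\rm emp}$ (Theorem 3).
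- We prove matching time-uniform upper bounds (Theorem 4). The one with $\Psi_{\rm emp}$ is fully empirical and needs no gradient-Lipschitz assumption.
- We show that the population answer becomes $(K-\frac12\log\varphi)_+$ for arbitrary Gaussian posteriors, and $K$ for arbitrary Poincaré posteriors (Theorem 6).

The proofs identify overfitting at a flat minimum with reliable communication. The mean of the posterior is a codeword, sampling adds noise, and the loss is a decoder. Population flatness forces this decoder to be almost always right. Empirical flatness also lets it abstain, which leaves more room to overfit.

## 2. Preliminaries

**Framework.** Unless stated otherwise, $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$ is measurable and $\mathcal C^1$ in $h$. The risks of a distribution $Q$ are the $Q$-averages of the risks. We take $P=\mathcal N(0,\mathrm{Id})$ and write $Q_w=\mathcal N(w,\mathrm{Id})$, so that $\mathrm{KL}(Q_w,P)=\|w\|^2/2$. Other isotropic Gaussian priors reduce to this one by translating and rescaling $h$. The letter $c$ denotes a sufficiently large absolute constant, which may change between statements.

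A distribution $Q$ is *Poincaré* if $\mathrm{Var}_Q f\le c_P(Q)\,\mathbb E_Q\|\nabla f\|^2$ for all square-integrable $\mathcal C^1$ functions $f$. One has $c_P(\mathcal N(w,\Sigma))=\|\Sigma\|_{op}$.

**Definition 1 (Gradient terms).** For a Poincaré distribution $Q$, let

$$F_{\mathcal D}(Q)=c_P(Q)\,\mathbb E_{z}\mathbb E_{Q}\|\nabla_h\ell(h,z)\|^2,\qquad F_{S}(Q)=\frac{c_P(Q)}m\sum_{i=1}^m\mathbb E_{Q}\|\nabla_h\ell(h,z_i)\|^2,$$

and $\bar F_S(Q)=c_P(Q)\,\mathbb E_Q\|\nabla\hat R_{S_m}(h)\|^2\le F_S(Q)$.

These correspond to the gradient terms in Theorems 6, 8 and 11 of Haddouche et al. (2025).

Let $\mathrm{kl}(q,p)$ be the binary KL divergence. We measure overfitting by

$$\Delta_m(Q)=m\,\mathrm{kl}\big(\hat R_{S_m}(Q)+\tfrac1m,\ R_{\mathcal D}(Q)-\tfrac1m\big)$$

when the first argument is smaller than the second, and set $\Delta_m(Q)=0$ otherwise. Note that $\Delta_m\le m\log m$. Our benchmark is the PAC-Bayes-kl inequality (Seeger, 2002; Maurer, 2004; see Foong et al., 2021, Corollary 2): with probability at least $1-\delta$, for all $Q$,

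$$m\,\mathrm{kl}\big(\hat R_{S_m}(Q),R_{\mathcal D}(Q)\big)\le \mathrm{KL}(Q,P)+\log(2\sqrt m/\delta). \tag{2}$$

**Background on codes and Gaussian measures.**

**Definition 2 (Code).** Distributions $Q_1,\dots,Q_M$ form a *$\varphi$-code* if there are disjoint Borel sets $D_1,\dots,D_M$ with $Q_j(D_j^c)\le e^{-\varphi}$ for all $j$.

The function $\Psi_{\rm pop}$ inverts the classical error exponent of the infinite-bandwidth Gaussian channel (Wyner, 1967; Gallager, 1968). The function $\Psi_{\rm emp}$ inverts the exponent for decoding with erasures (Forney, 1968; Viterbi, 1969). We prove every coding estimate that we use.

Both functions equal $K$ at $\varphi=0$, vanish at $K=0$, are nonincreasing in $\varphi$, and are nondecreasing and $1$-Lipschitz in $K$. Moreover, $\Psi_{\rm pop}$ is $2\sqrt K$-Lipschitz in $\sqrt\varphi$, and $\Psi_{\rm emp}$ is $1$-Lipschitz in $\varphi$.

Let $\mathsf N$ be the standard normal distribution function. We use three standard facts.

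- **(G1)** $Q_v(A)\ge \mathsf N\big(\mathsf N^{-1}(Q_w(A))-\|v-w\|\big)$ for every Borel set $A$, by the Neyman–Pearson lemma.
- **(G2)** $e^{-(x+2)^2/2}\le\mathsf N(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$.
- **(G3)** If $f$ is $L$-Lipschitz, then $P(f>\mathbb E_Pf+Lx)\le e^{-x^2/2}$ for $x\ge0$.

## 3. Flat Gaussian posteriors can still overfit

Our main result lists pairs of risks that no valid bound can exclude.

**Theorem 3.** *Let $m\ge2$, $K\ge1$, $\varphi\ge0$, $d\ge2K$ and $\varepsilon=c\,(\sqrt K\log m+K^{3/2}/\sqrt d)$. Let $\Psi$ be $\Psi_{\rm pop}(K,\varphi)$ or $\Psi_{\rm emp}(K,\varphi)$. Suppose that $0\le q<p<1$, that $mq$ is an integer, and that*

$$m\,\mathrm{kl}(q,p)\le\Psi-\varepsilon .$$

*Then there are a distribution $\mathcal D$ and a loss in $[0,1]$, of class $\mathcal C^\infty$ in $h$ with $\|\nabla_h\ell\|\le2$ and $\|\nabla_h^2\ell\|_{op}\le8$, with the following property. With probability at least $1-e^{-m}$, some $Q=Q_w$ satisfies*

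$$\mathrm{KL}(Q,P)=K,\qquad |\hat R_{S_m}(Q)-q|\le\tfrac1m,\qquad |R_{\mathcal D}(Q)-p|\le\tfrac1m,$$

*together with:*

*(i) for $\Psi_{\rm pop}$, both $F_{\mathcal D}(Q)\le e^{-\varphi}$ and $F_S(Q)\le e^{-\varphi}$;*

*(ii) for $\Psi_{\rm emp}$, $\bar F_S(Q)\le e^{-\varphi}$, and also $F_S(Q)\le e^{-\varphi}$ if $q=0$.*

**On the sharpness of (1).** Take $q=0$, $\log^2m\ll K\ll\min(m,d)$ and $\log m\le\varphi\ll K$. The posterior has training error at most $1/m$ and risk $(1-o(1))K/m$. So (1) is optimal up to its factor $2$, even when the gradient term is as small as $e^{-K^{0.99}}$. In particular, its KL term cannot be multiplied by a function of the gradient term that tends to zero with it. The examples have bounded losses, gradients and Hessians, so they also meet the assumptions of Theorem 8 of Haddouche et al. (2025) with absolute constants.

**Comparison with earlier counterexamples.** Wen et al. (2023) and Schliserman et al. (2025) exhibit flat empirical minima that generalise poorly. They do not determine the trade-off between flatness and divergence. The posteriors in (i) are also flat on the population. Our construction combines Gallager's random-coding estimate and Forney's decoding rule with the device of a coordinate that happens to fit the sample (Shalev-Shwartz et al., 2010; Feldman, 2016).

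**Proof of Theorem 3.** Put

$$r=\sqrt{2K},\qquad \zeta=8K/\sqrt d,\qquad \varphi_1=\varphi+\log(16m),\qquad M=\lfloor e^{\Psi-\varepsilon/2}\rfloor .$$

The hypothesis gives $K\ge\Psi\ge\varepsilon$ and, for large $c$, $M\ge2m(m+1)e^{m\,\mathrm{kl}(q,p)}$.

*Step 1: a random code.* Draw $w_1,\dots,w_M$ independently and uniformly from $\{\pm r/\sqrt d\}^d$. Write $Q_j=Q_{w_j}$ and

$$x_j(h)=\frac{\langle w_j,h\rangle}r,\qquad y_j=\frac1r\log\sum_{i\ne j}e^{rx_i},\qquad u_j=x_j-y_j .$$

Each $u_j$ is concave and $2$-Lipschitz, and the sets $\{u_j>0\}$ are disjoint. For $b\ge7$, let

$$C_j=\{u_j\ge b\},\qquad W_j=\bigcup_{i\ne j}\{u_i\ge b-6\}.$$

All codewords have norm $r$, so $\sum_{j\ne i}dQ_j/dQ_i=e^{-ru_i}$. Integrating over $\{u_i\ge b-6\}$ and summing over $i$ gives, for every code,

$$\frac1M\sum_jQ_j(W_j)\le e^{-r(b-6)}. \tag{3}$$

Now let $h\sim Q_j$, so that $x_j\sim\mathcal N(r,1)$. By (G3), outside an event of probability $e^{-K}$ we have $\|h\|\le\sqrt d+2r$, hence $\|h\|^2/d\le1+8r/\sqrt d$. For such $h$ and $0<\nu\le r$, the inequality $\cosh x\le e^{x^2/2}$ gives

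$$\mathbb E[e^{\nu y_j}\mid w_j,h]\le\sum_{i\ne j}\mathbb E[e^{\nu x_i}\mid w_j,h]\le Me^{\nu^2/2+\nu\zeta}.$$

For $0<s\le\nu$, Jensen's inequality and a Chernoff bound then yield, on average over the code,

$$\mathbb E\,Q_j(C_j^c)\le e^{-K}+\exp\Big(s\Big[b+\zeta-r+\frac{s+\nu}2+\frac{\log M}\nu\Big]\Big). \tag{4}$$

*Step 2: the threshold.* In case (i), let $\Psi_1=\Psi_{\rm pop}(K,\varphi_1)$. For large $c$,

$$\Psi_1\ge\Psi-2\sqrt{K\log(16m)}\ge\log M+r(7+\zeta).$$

In particular $\varphi_1<K/2$. Choose $b=7$, $s=\min(\sqrt{2\varphi_1},r/2)$ and $\nu=r-s$. In both branches of its definition, $\Psi_1=\nu(r/2-\varphi_1/s)$. The bracket in (4) is therefore at most $-\varphi_1/s$, and (4) is at most $2e^{-\varphi_1}$. By Markov's inequality, some code has at least $M/2$ indices with

$$Q_j(C_j^c)\le e^{-\varphi}/(4m). \tag{5}$$

In case (ii), choose $b=7+\varphi_1/r$, $s=1$ and $\nu=r-\varphi/r=\sqrt{2\Psi}\ge1$. Since $(\log M)/\nu\le\nu/2-\varepsilon/(2r)$, the bracket is at most

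$$8+\zeta+\log(16m)-\varepsilon/(2r)\le-\log(8m).$$

Hence (4) is at most $1/(4m)$. By (3) and two uses of Markov's inequality, some code has at least $M/2$ indices with

$$Q_j(C_j^c)\le1/m,\qquad Q_j(W_j)\le e^{-\varphi}/4. \tag{6}$$

In either case, fix such a code and call these indices *good*.

*Step 3: the learning problem.* Let $\psi_j$ be the smooth cutoff of the convex set $C_j$ given by Lemma 7, with $\psi_j=0$ if $C_j$ is empty. It equals $1$ on $C_j$ and is supported in $\{u_j\ge b-6\}$. These supports are disjoint. Let $z\in\{0,1\}^M$ have independent Bernoulli$(p)$ coordinates, and set

$$\ell(h,z)=q+\sum_{j=1}^M\big(z^{(j)}-q\big)\psi_j(h). \tag{7}$$

This loss has the stated range and regularity.

Each coordinate has empirical mean exactly $q$ with probability at least $e^{-m\,\mathrm{kl}(q,p)}/(m+1)$, independently of the others. So with probability at least $1-e^{-m}$, some good index $j$ has this property. Take $Q=Q_j$.

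On $C_j$, the loss equals $z^{(j)}$ and has zero gradient. This gives both risk estimates, and (i) follows from (5). The $j$-th term of (7) cancels in $\hat R_{S_m}$, so $\nabla\hat R_{S_m}$ vanishes outside $W_j$. If $q=0$, that term vanishes at every training point separately. Thus (ii) follows from (6). ∎

## 4. Exponentially small gradients reduce the KL term

The next theorem shows that no learning problem is substantially worse than these examples.

**Theorem 4.** *For any $d$, $\mathcal D$, $\ell$ and $\delta\in(0,1]$, the following holds with probability at least $1-\delta$, for all $m\ge2$, $w\in\mathbb R^d$ and $\varphi\ge0$. Write $K=\mathrm{KL}(Q_w,P)$.*

*(i) If $F_{\mathcal D}(Q_w)\le e^{-\varphi}$, then*
$$\Delta_m(Q_w)\le\Psi_{\rm pop}(K,\varphi)+c(1+\sqrt K)\log m+\log(1/\delta).$$

*(ii) If $\bar F_S(Q_w)\le e^{-\varphi}$, and in particular if $F_S(Q_w)\le e^{-\varphi}$, then*
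$$\Delta_m(Q_w)\le\Psi_{\rm emp}(K,\varphi)+c(1+\sqrt K)\log m+\log(1/\delta).$$

Appendix B.2 contains the proof. For (i), flat posteriors with different loss profiles form a code, so there are few such profiles. For (ii), the gradient condition says nothing directly about unseen examples, and we instead build a code from independent training sets on which overfitting occurs.

**Heavy-tailed losses.** For $\varphi\ge(21\log m)^2$, our proof of (i) also covers unbounded nonnegative losses. It then applies to posteriors satisfying the quadratic self-boundedness condition of Haddouche et al. (2025), with the loss scaled so that their constant is $1$:

$$\mathbb E_z\big[(\mathbb E_Q\ell(h,z))^2\big]\le R_{\mathcal D}(Q)<\infty. \tag{QSB}$$

Together, Theorems 3 and 4 give the exact worst-case risk of flat interpolation.

**Corollary 5.** *Fix $\kappa>0$, $\rho\ge0$ and $\delta\in(0,1)$, and let $m\to\infty$ with $d/m\to\infty$. Consider the posteriors $Q_w$ with*

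$$\mathrm{KL}(Q_w,P)\le\kappa m,\qquad\hat R_{S_m}(Q_w)\le1/m,\qquad F_{\mathcal D}(Q_w)\le e^{-\rho\kappa m}.$$

*The smallest bound on their population risk that holds with probability $1-\delta$ in every learning problem converges to $1-e^{-\kappa\Psi_{\rm pop}(1,\rho)}$. With $F_S$ or $\bar F_S$ in place of $F_{\mathcal D}$, the limit is $1-e^{-\kappa\Psi_{\rm emp}(1,\rho)}$.*

**Proof.** Both functions $\Psi$ are homogeneous of degree one, all error terms are $o(m)$, and $\mathrm{kl}(0,p)=-\log(1-p)$. Apply Theorem 4 and, when the limit is positive, Theorem 3 with $q=0$. ∎

**On training and population gradients.** The leading term vanishes when the population gradient term reaches $e^{-K/2}$, whereas the training gradient term must reach $e^{-2K}$. For example, let $K=m$. A population gradient term of $e^{-m}$ forces the risk of an interpolating posterior to zero. A training gradient term of $e^{-m}$ still allows risk $1-e^{-1/4}\approx0.22$.

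**Comparison to earlier upper bounds.** Foong et al. (2021) show that the generic PAC-Bayes theorem with a convex comparator can improve (2) only in its logarithmic term. Theorem 4 improves the leading term whenever $\varphi$ is proportional to $K\gg\log^2m$. It can be nonvacuous for any $K=o(m^2/\log^2m)$. Other uses of flatness or smoothness control the cost of adding or removing parameter noise (Foret et al., 2021; Peng et al., 2026; Lemire Paquin et al., 2026). Here the posterior stays fixed and its complexity term decreases.

## 5. On the cost of richer classes of posteriors

Bound (1) holds for every Poincaré posterior. The gain of Theorem 4 disappears at that level of generality, and almost disappears once the covariance may vary.

**Theorem 6.** *Let $m\ge2$, $K\ge1$, $\varphi\ge1$ and $0\le q<p<1$, with $mq$ an integer.*

*(i) If $m\,\mathrm{kl}(q,p)\le K-c\log m$, there is a smooth problem in dimension one with the following property. With probability at least $1-e^{-m}$, some Poincaré posterior has $\mathrm{KL}(Q,P)\le K$, empirical risk $q$, population risk $p$, and $F_{\mathcal D}(Q)=F_S(Q)=0$.*

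*(ii) If $m\,\mathrm{kl}(q,p)\le K-\frac12\log\varphi-c\log m$, the same holds with a Gaussian posterior, risks within $1/m$ of $q$ and $p$, and $F_{\mathcal D}(Q),F_S(Q)\le e^{-\varphi}$.*

*(iii) In every problem and dimension, with probability at least $1-\delta$, every Gaussian $Q$ with $\mathrm{KL}(Q,P)\le K$ and $F_{\mathcal D}(Q)\le e^{-\varphi}$ satisfies*
$$\Delta_m(Q)\le\big(K-\tfrac12\log\varphi\big)_++c\log(mK)+\log(1/\delta).$$

See Appendix B.3 for the proof. Part (i) matches (2), and part (ii) matches (iii). With a free covariance, halving the KL term therefore requires a gradient term of order $\exp(-e^{(1+o(1))K})$ when $K\gg\log m$.

## 6. Conclusion

Small gradients can replace part of the KL term, and we have found the exact rate at which they do so. The rate depends on the class of posteriors and on where gradients are measured. In each case, gradients of size $e^{-o(K)}$ leave the leading term unchanged.

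Three cases are not settled here. The first is dimension proportional to $K$. The second is $F_S$ at nonzero training error, where the answer lies between $\Psi_{\rm pop}$ and $\Psi_{\rm emp}$. The third is an empirical analogue of Theorem 6(iii).

## Appendix A. Supplementary details

### A.1. Smooth cutoffs

**Lemma 7.** *For every nonempty closed convex $C\subseteq\mathbb R^d$, there is a $\mathcal C^\infty$ function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $C$, vanishes at distance at least $3$ from $C$, and satisfies $\|\nabla\psi\|\le2$ and $\|\nabla^2\psi\|_{op}\le8$.*

**Proof.** Let $\Pi$ be the projection onto the closed $1$-neighbourhood of $C$. The map $v(h)=h-\Pi h$ is $1$-Lipschitz, and $\nabla\|v\|^2=2v$. Hence $(1-\|v\|^2)_+^2$ has gradient $-4(1-\|v\|^2)_+v$. This expression has norm at most $2$ and is $8$-Lipschitz in $v$. Convolve with a smooth probability density supported in the unit ball. ∎

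### A.2. How large can a Gaussian code be?

The next two lemmas are finite forms of converses for the exponents recalled in Section 2. They serve as tools, and we claim no priority for them. The first follows the splitting argument of Shannon, Gallager and Berlekamp (1967).

**Lemma 8.** *Let $K\ge1$ and $\varphi\ge2$. If $Q_{w_1},\dots,Q_{w_M}$ form a $\varphi$-code with $\|w_j\|^2\le2K$, then $\log M\le\Psi_{\rm pop}(K,\varphi)+c\sqrt K$.*

**Proof.** Suppose first that $\|v_j\|^2\le2K'$, that $Q_{v_j}(A_j^c)\le e^{-\varphi'}$ with $\varphi'\ge2$, and that no point lies in more than $n$ of the sets $A_1,\dots,A_M$. By (G1) and (G2), $P(A_j)\ge\mathsf N(\sqrt{2\varphi'}-2-\sqrt{2K'})$. Since $\sum_jP(A_j)\le n$, another use of (G2) gives

$$\log(M/n)\le\big((\sqrt{K'}-\sqrt{\varphi'})_++3\big)^2. \tag{8}$$

With $A_j=D_j$ and $n=1$, this proves the lemma for $\varphi\le K/4+10\sqrt K$.

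Otherwise, let $\varphi_0=\min(\varphi-10\sqrt K,K/2)$ and define $\theta\in[0,1]$ by $\theta K=2K-4\varphi_0$. A draw from $Q_{w_j}$ can be written as $\sqrt\theta\,Y+\sqrt{1-\theta}\,Y'$, with independent $Y\sim Q_{\sqrt\theta w_j}$ and $Y'\sim Q_{\sqrt{1-\theta}w_j}$. Set

$$\eta=\mathsf N\big(-\sqrt{(1-\theta)K}-1\big)\ge e^{-(1-\theta)K/2-8\sqrt K}.$$

Let $A_j$ be the set of $y$ for which $\sqrt\theta\,y+\sqrt{1-\theta}\,Y'\in D_j$ with probability at least $1-\eta$. Since $\varphi_0=\theta K/4+(1-\theta)K/2$, Markov's inequality gives

$$Q_{\sqrt\theta w_j}(A_j^c)\le e^{-\varphi}/\eta\le e^{-\theta K/4-2}.$$

If $y\in A_i\cap A_j$ with $i\ne j$, disjointness of $D_i,D_j$ and (G1) force $\|w_i-w_j\|\ge2\sqrt K+2$. For any $n$ codewords, the squared distances over ordered pairs sum to at most $4n^2K$. So $y$ lies in at most $1+\sqrt K/2$ of the sets $A_j$. Now (8) gives $\log M\le\theta K/4+c\sqrt K$, and $\theta K/4\le(K/2-\varphi)_++10\sqrt K$. ∎

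**Lemma 9.** *Let $K\ge1$, $\varphi\ge0$, $a\in(0,1]$ and $L=\log(4K/a)$. Suppose that $\|w_j\|^2\le2K$ and that disjoint Borel sets $D_1,\dots,D_M$ satisfy*

$$Q_{w_j}(D_j)\ge a,\qquad Q_{w_j}\Big(\bigcup_{i\ne j}D_i\Big)\le e^{-\varphi}\quad\text{for all }j.$$

*Then $\log M\le\Psi_{\rm emp}(K,\varphi)+c(\sqrt{KL}+L)$.*

**Proof.** We may assume $\log M>L$. Define $t>0$ by $\sqrt{\log M}=t\sqrt K+\sqrt L$, and let $J$ be uniform on $\{1,\dots,M\}$.

*Decoding fails at amplitude $t$.* Suppose that $\|v_j\|^2\le2t^2K$ and $Y\sim Q_{v_J}$. The Gaussian variable $\log\frac{dQ_{v_J}}{dP}(Y)$, given $J$, exceeds $t^2K+2t\sqrt{KL}=\log M-L$ with probability at most $e^{-L}$. Changing measure to $P$ on the complementary event shows that any randomised guess of $J$ from $Y$ succeeds with probability at most $2e^{-L}=a/(2K)$. If $t\ge1$, the choice $v_j=w_j$ would contradict $Q_{w_j}(D_j)\ge a$. So $t<1$.

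*A competing codeword.* Let $Y=tw_J+\xi$ with $\xi\sim P$ independent of $J$. Let $J'$ be a conditionally independent copy of $J$ given $Y$, so that $\mathbb P(J'=J)\le1/(2K)$. Put $v=w_{J'}-w_J$.

Exchanging $J$ and $J'$ gives $\mathbb E\|\xi\|^2=\mathbb E\|\xi-tv\|^2$, that is, $\mathbb E\langle v,\xi\rangle=\frac t2\mathbb E\|v\|^2$. Also $\mathbb E\langle w_J,w_{J'}\rangle=\mathbb E\|\mathbb E[w_J\mid Y]\|^2\ge0$, so $\mathbb E\|v\|^2\le4K$. Hence

$$\mathbb E\big[\langle v,\xi\rangle-\tfrac12\|v\|^2\big]\ge-2K(1-t).$$

Define $X_j(\xi)=\max_{i\ne j}\{\langle w_i-w_j,\xi\rangle-\frac12\|w_i-w_j\|^2\}$. On $\{J'\ne J\}$, the variable $X_J$ dominates the bracket above. On $\{J'=J\}$ the bracket is zero. Keeping one fixed competitor in each maximum and applying Cauchy–Schwarz gives

$$\mathbb E[X_J\mathbf 1_{J'=J}]\ge-\sqrt{8K\,\mathbb P(J'=J)}-4K\,\mathbb P(J'=J)\ge-4 .$$

Thus $\mathbb EX_J\ge-2K(1-t)-4$.

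*Conclusion.* Each $X_j$ is $\sqrt{8K}$-Lipschitz. By (G3), $X_j\ge\mathbb EX_j-4\sqrt{KL}$ outside an event of probability $e^{-L}\le a/2$. A change of measure and Jensen's inequality give

$$e^{-\varphi}\ge\frac1M\sum_j\sum_{i\ne j}Q_{w_i}(D_j)\ge\frac1M\sum_j\mathbb E\big[\mathbf 1_{D_j}(w_j+\xi)\,e^{X_j(\xi)}\big]\ge\frac a2\,e^{\mathbb EX_J-4\sqrt{KL}} .$$

So $t\le(1-\frac\varphi{2K})_++\frac{H}{2K}$, where $H=4+4\sqrt{KL}+L$. As $t<1$, this implies $t^2K\le\Psi_{\rm emp}(K,\varphi)+H$. Finally, $\log M\le t^2K+2\sqrt{KL}+L$. ∎

**Lemma 10.** *Let $K\ge1$ and $\varphi\ge8K$. A $\varphi$-code of Gaussian distributions with $\mathrm{KL}(Q_j,P)\le K$ has $\log M\le(K-\frac12\log\frac{\varphi}{8K})_++2$.*

**Proof.** Put $A=\varphi/(8K)\ge1$. Let $Q=\mathcal N(w,\Sigma)$ be a member of the code, with decoding set $D$. By disjointness, it suffices to prove the stated bound for $\log(1/P(D))$. We use the following consequence of data processing, valid for all distributions $\mu,\nu$ and events $E$:

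$$\mu(E)\log(1/\nu(E))\le\mathrm{KL}(\mu,\nu)+\log2. \tag{9}$$

Suppose that all eigenvalues of $\Sigma$ are at least $1/A$. For $x\ge1/A$, comparing derivatives between $1$ and $x$ gives $1/x-1+\log x\le A(x-1-\log x)$. The formula for the divergence between Gaussians then gives $\mathrm{KL}(P,Q)\le AK$. By (9), $P(D^c)\le1/4$, which is enough.

Otherwise, obtain $Q'$ by multiplying one eigenvalue smaller than $1/A$ by $A$. Then $\mathrm{KL}(Q',Q)\le A/2$ and $\mathrm{KL}(Q',P)\le K+\frac12-\frac12\log A$. A first use of (9) gives $Q'(D^c)\le1/(4K)$. A second gives $\log(1/P(D))\le K-\frac12\log A+2$. ∎

## Appendix B. Proofs

Throughout, $m\ge2$, $\tau=1/(2m)$ and, in the upper bounds, $\tau\le q<p\le1-\tau$. Events defined by the existence of a posterior are measured in outer probability.

### B.1. From population flatness to codes

The next proposition combines the exponential moment of Catoni (2007) with one step of chaining, in the spirit of Audibert and Bousquet (2007). It allows any nonnegative loss. Note that (QSB) is automatic for losses in $[0,1]$, and always implies $R_{\mathcal D}(Q)\le1$.

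**Proposition 11.** *Let $\mathcal C$ be a data-free class of Poincaré distributions satisfying (QSB), $\mathrm{KL}(Q,P)\le K$ and $F_{\mathcal D}(Q)\le e^{-\varphi}$. Let $\alpha\in(0,1]$ and $\varphi'=\varphi-18\alpha^{-1}\log m\ge0$. If every $\varphi'$-code in $\mathcal C$ has at most $M$ members, then*

$$\mathbb P\big(\exists Q\in\mathcal C:\hat R_{S_m}(Q)\le q,\ R_{\mathcal D}(Q)\ge p\big)\le e^{-m\,\mathrm{kl}(q,p)+(1-\alpha)\log M+\alpha K+3}.$$

**Proof.** Discard from $\mathcal C$ the posteriors with risk below $p$. Write $\ell_h=\ell(h,\cdot)$ and $\mu_Q=\mathbb E_Q\ell_h$. Let $\|\cdot\|_2$ be the norm of $L^2(\mathcal D)$, and put $\eta=m^{-9/\alpha}$. The Poincaré inequality gives

$$\mathbb E_Q\|\ell_h-\mu_Q\|_2^2\le e^{-\varphi}=\eta^2e^{-\varphi'} .$$

*A net.* Take a maximal family $\mu_j=\mu_{Q_j}$ with pairwise distances greater than $2\eta$. The sets $\{h:\|\ell_h-\mu_j\|_2\le\eta\}$ are disjoint. By Markov's inequality they make the $Q_j$ a $\varphi'$-code, so the family has at most $M$ members. Let $j(h)$ be the first index minimising $\|\ell_h-\mu_j\|_2$. By maximality, every $Q\in\mathcal C$ satisfies

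$$\mathbb E_Q\|\ell_h-\mu_{j(h)}\|_2\le3\eta. \tag{10}$$

*Exponential moments.* Put

$$\lambda=\log\frac{p(1-q)}{q(1-p)}\le\Lambda:=2\log(2m),\qquad B=1-p+pe^{-\lambda}\ge\tau .$$

Then $\mathrm{kl}(q,p)=-\lambda q-\log B$. For a function $f$ on $\mathcal Z$, define $\tilde f=\min(\lambda f,\Lambda)$ and $T(f)=-\sum_if(z_i)-m\log B$.

The function $(1-e^{-\lambda x})/x$ is convex and decreasing, so it lies above its tangent at $1$. Hence, for some $\gamma\ge0$ and all $x\ge0$,

$$e^{-\lambda x}\le1-(1-e^{-\lambda})x+\gamma(x^2-x).$$

By (QSB), $\mathbb E_ze^{-\lambda\mu_j}\le B$. Therefore $\mathbb E_ze^{-\tilde\mu_j}\le B+\tau^2\le B(1+\tau)$, and $\mathbb E_Se^{T(\tilde\mu_j)}\le e^{1/2}$.

Define $g_h$ by $\tilde\ell_h=(1-\alpha)\tilde\mu_{j(h)}+\alpha g_h$. Convexity gives $e^{x/\alpha}\le1+e^{\Lambda/\alpha}x/\Lambda$ on $[0,\Lambda]$. Applying this to $x=|\tilde\ell_h-\tilde\mu_{j(h)}|$ yields

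$$e^{-g_h}\le e^{-\tilde\mu_{j(h)}}+e^{\Lambda/\alpha}|\ell_h-\mu_{j(h)}| .$$

It follows that

$$\log\mathbb E_Se^{T(g_h)}\le\omega(h):=\tfrac12+2m^2e^{\Lambda/\alpha}\|\ell_h-\mu_{j(h)}\|_2 .$$

By (10) and $e^\Lambda\le m^4$, we have $\mathbb E_Q\omega\le3/2$ for all $Q\in\mathcal C$.

*Combination.* By Markov's inequality, with probability at least $1-\delta$,

$$\max_jT(\tilde\mu_j)\le\log(2M/\delta)+\tfrac12\qquad\text{and}\qquad\mathbb E_{h\sim P}\,e^{T(g_h)-\omega(h)}\le2/\delta .$$

On this event, the change of measure inequality $\mathbb E_Qf\le\mathrm{KL}(Q,P)+\log\mathbb E_Pe^f$ gives $\mathbb E_QT(g_h)\le K+\log(2/\delta)+3/2$. Since $T$ is affine, any $Q\in\mathcal C$ with $\hat R_{S_m}(Q)\le q$ then satisfies

$$m\,\mathrm{kl}(q,p)\le\mathbb E_QT(\tilde\ell_h)<(1-\alpha)\log M+\alpha K+3+\log(1/\delta).$$

This is impossible when $\delta$ is the claimed bound. ∎

### B.2. Proof of Theorem 4

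Fix $m,q,p$ and integers $1\le K\le m^2$ and $0\le\varphi\le400m^2$. Let $E$ be the event that some $w$ with $\|w\|^2\le2K$ satisfies the gradient condition of (i), respectively (ii), together with

$$\hat R_{S_m}(Q_w)\le q-\tau,\qquad R_{\mathcal D}(Q_w)\ge p+\tau .$$

We show that, for the corresponding function $\Psi$,

$$\mathbb P(E)\le\exp\big(-m\,\mathrm{kl}(q,p)+\Psi(K,\varphi)+c\sqrt K\log m\big). \tag{11}$$

*Population gradients.* If $\varphi<(20\log m)^2$, then $K\le\Psi_{\rm pop}(K,\varphi)+40\sqrt K\log m$, and (2) gives (11). This is the only step of (i) that needs a bounded loss.

Otherwise, apply Proposition 11 with $\alpha=\varphi^{-1/2}$. Then $\varphi'\ge\varphi/10\ge2$ and $\sqrt\varphi-\sqrt{\varphi'}\le18\log m$. Writing $\Psi'=\Psi_{\rm pop}(K,\varphi')$, Lemma 8 gives

$$(1-\alpha)\log M+\alpha K\le\Psi'+\alpha(K-\Psi')+c\sqrt K .$$

The Lipschitz property in $\sqrt\varphi$ gives $\alpha(K-\Psi')\le2\sqrt K$ and $\Psi'\le\Psi_{\rm pop}(K,\varphi)+36\sqrt K\log m$. This proves (11).

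*Empirical gradients.* If $\varphi<10\log m$, use (2) and $K\le\Psi_{\rm emp}(K,\varphi)+\varphi$. Otherwise, put

$$U=\{h:R_{\mathcal D}(h)\ge p\},\qquad V_S=\{h:\hat R_S(h)\le q\},\qquad\beta=e^{-m\,\mathrm{kl}(q,p)} .$$

The Chernoff–Hoeffding bound gives $\mathbb P_S(h\in V_S)\le\beta$ for each $h\in U$.

A witness $w$ of $E$ has $Q_w(U)\ge\tau$, because $R_{\mathcal D}(Q_w)\le p+Q_w(U)$. The Poincaré and Chebyshev inequalities give $Q_w(V_S^c)\le e^{-\varphi}/\tau^2$. By continuity, some rational $w$ with $\|w\|^2\le2K$ therefore satisfies

$$Q_w(U)>\tau/2,\qquad Q_w(V_S^c)<8m^2e^{-\varphi}\le\tau/8 .$$

Let $E'\supseteq E$ be the event that such a rational point exists, and let $w(S)$ be the first one in a fixed enumeration. Put $\pi=\mathbb P(E')$ and $N=\lfloor\tau\pi/(8\beta)\rfloor$. If $N=0$, then (11) holds.

Otherwise, draw $N$ independent samples $S^1,\dots,S^N$, each conditioned on $E'$. (Bassily et al., 2016, also use independent copies of a sample to amplify overfitting.) Write $Q_j=Q_{w(S^j)}$ and $V_j=V_{S^j}$. For $i\ne j$, independence gives $\mathbb E\,Q_j(U\cap V_i)\le\beta/\pi$. Hence

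$$\mathbb E\,Q_j\Big(U\cap\bigcup_{i\ne j}V_i\Big)\le\tau/8 .$$

For some realisation, this mass is at most $\tau/4$ for at least $N/2$ indices $j$. For these indices, define

$$D_j=(U\cap V_j)\setminus\bigcup_{i\ne j}V_i .$$

These sets are disjoint, and $Q_j(D_j)\ge\tau/8$. Moreover, $\bigcup_{i\ne j}D_i\subseteq V_j^c$, which has $Q_j$-mass at most $8m^2e^{-\varphi}$. Lemma 9 applies with $a=\tau/8$ and $L\le9\log m$, and gives

$$\log(N/2)\le\Psi_{\rm emp}(K,\varphi)+c\sqrt K\log m .$$

Since $\pi\le8\beta(N+1)/\tau$, we obtain (11).

*Union bound.* Restrict $q$ and $p$ to multiples of $\tau$. For each $m$ there are then $O(m^6)$ events $E$. Exclude those for which the right side of (11) is at most $\delta m^{-c'}$. For a large absolute constant $c'$, the excluded events have total probability at most $\delta$ over all $m\ge2$.

Now take any $m,w,\varphi$ as in the theorem. The claim is trivial if $\Delta_m(Q_w)=0$, or if $K>m^2$, since $\Delta_m\le m\log m$. Otherwise, choose grid points

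$$q\in\hat R_{S_m}(Q_w)+[\tau,2\tau],\qquad p\in R_{\mathcal D}(Q_w)-[\tau,2\tau],$$

so that $\Delta_m(Q_w)\le m\,\mathrm{kl}(q,p)$. Round $K$ up to a positive integer, and replace $\varphi$ by $\min(\lfloor\varphi\rfloor,400m^2)$. This changes $\Psi$ by at most $c(1+\sqrt K)$. The corresponding event $E$ occurs, so it was not excluded. This is the claimed inequality. ∎

### B.3. Proof of Theorem 6

*Parts (i) and (ii).* Let $M=\lceil m(m+1)e^{m\,\mathrm{kl}(q,p)}\rceil$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, is supported in $(-\frac12,\frac12)$, and has $|\psi'|\le5$. Use the data distribution and the loss (7), with $\psi_j(h)=\psi(Mh-j)$. With probability at least $1-e^{-m}$, some coordinate $j$ has empirical mean $q$.

For (i), let $Q$ be uniform on the interval $I_j=\{h:|Mh-j|\le\frac14\}$. This distribution is Poincaré, and $\mathrm{KL}(Q,P)\le\log M+3\le K$. On $I_j$ the loss equals $z^{(j)}$ and has zero gradient.

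For (ii), put $\varphi_1=\varphi+\log m$, $s=1/(8M\sqrt{\varphi_1})$ and $Q=\mathcal N(j/M,s^2)$. By (G2), $Q(I_j^c)\le e^{-2\varphi_1}\le1/m$, which gives the risks. Both gradient terms are at most $25M^2s^2e^{-2\varphi_1}\le e^{-\varphi}$. Finally,

$$\mathrm{KL}(Q,P)\le\log M+\tfrac12\log\varphi_1+3\le K .$$

*Part (iii).* If $\varphi<36K\log m$, the claim follows from (2). Otherwise, apply Proposition 11 with $\alpha=1/K$, so that $\varphi'\ge\varphi/2\ge8K$. By Lemma 10,

$$(1-\alpha)\log M+\alpha K\le\big(K-\tfrac12\log\varphi\big)_++\tfrac12\log(16K)+3 .$$

A union bound over the at most $4m^2$ grid pairs $(q,p)$, as in Appendix B.2, completes the proof. ∎
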